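\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\cuc}{c_{\mathrm{UC}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\allowdisplaybreaks

\title{The Coupling Method for Union-Closed Sets: Exact Growth Rates on Two Intervals and an Equivalence with Frankl's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a random set contain each element with probability at most $t$. By what factor can one always increase its entropy by taking the union of $k$ suitably coupled copies? For $k=2$, Yu asked for a single-letter expression for this factor. We prove that for every $k\ge2$ it equals $h(\min\{kt,1/2\})/h(t)$, where $h$ is the binary entropy, provided that $t$ is within a small absolute constant of $0$ or of $1-1/\sqrt2$. For these $t$ we obtain the sharp exponent for the number of $k$-fold unions of a set family. We also show that the formula is false for $k=2$ and $0.21\le t\le0.25$. Finally, we prove that passing from union-closed families to couplings of arbitrary distributions loses nothing. Frankl's union-closed sets conjecture is equivalent to a positive answer to a question of Sawin on two coupled copies, and to a dimension-free entropy inequality for arbitrarily many copies.
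\end{abstract}

\section{Introduction}

We identify subsets of $[n]$ with vectors in $\Omega^n$, where $\Omega:=\{0,1\}$, so that union becomes the coordinatewise OR operation $\vee$. For a nonempty $A\subseteq\Omega^n$ and $X\sim\Unif(A)$, let $p_A:=\max_i\PP(X_i=1)$ be the largest frequency of an element. Let $\cuc$ be the infimum of $p_A$ over all $n$ and all OR-closed sets $A\subseteq\Omega^n$ that contain a nonzero vector. The example $A=\Omega$ gives $\cuc\le1/2$.

\begin{conjecture}[Frankl]\label{conj}
$\cuc=1/2$.
\end{conjecture}

The early history of the problem is surveyed in \cite{BS}. Gilmer \cite{Gilmer} proved $\cuc\ge0.01$ by showing that, when all frequencies are small, the union of two independent copies of a random set has more entropy than one copy. The sharp form of his argument gives $\frac{3-\sqrt5}{2}$ \cite{AHS,CL,Pebody,Sawin}. Sawin \cite{Sawin} proposed dependent copies, which led Yu \cite{Yu} and Cambie \cite{Cambie} to $0.38234$. Using the conditionally i.i.d.\ couplings of Liu \cite{Liu}, Costa and Sadhu \cite{CS} and Jiang \cite{Jiang} reached $0.382885$. Unions of $k$ independent copies were studied by Yuster \cite{Yuster} and Ho \cite{Ho}.

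These bounds come from particular couplings. Yu \cite[Section 5]{Yu} raised two questions about the best coupling. The first is to find a single-letter expression for the entropy growth factor that it guarantees in all dimensions. The second is whether information-theoretic methods can be sharp for a problem with an exact closure constraint. Relatedly, Sawin \cite[Question 9]{Sawin} asked whether some coupling of two copies increases the entropy whenever that entropy is positive and all frequencies are below $1/2$.

We answer the first question on two intervals of frequencies, for every number of copies. On these intervals product distributions are the worst case. On an interval between the two they are not. For the second question, we show that the threshold of the coupling method is exactly $\cuc$, whatever that number is. We do not improve the numerical lower bound on $\cuc$.

\section{Main Results}

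Logarithms are natural and $\bar x:=1-x$. Let $h(x):=-x\ln x-\bar x\ln\bar x$ and $h^*(x):=h(\min\{x,1/2\})$. For a distribution $P$ on $\Omega^n$, define
\[
F_k(P):=\max H\big(X^{(1)}\vee\dots\vee X^{(k)}\big),\qquad F_\infty(P):=\sup_kF_k(P),
\]
where the maximum is over all joint distributions under which every $X^{(j)}$ has law $P$. Repeating a copy shows that $F_k$ is nondecreasing in $k$. For $0<t\le1/2$, let $\mathcal P_n(t)$ consist of the $P$ with $H(P)>0$ and $P(X_i=1)\le t$ for all $i$. Put
\[
\Gamma_n(t):=\inf_{P\in\mathcal P_n(t)}\frac{F_2(P)}{H(P)},\qquad
\Lambda_k(t):=\inf_n\inf_{P\in\mathcal P_n(t)}\frac{F_k(P)}{H(P)}\quad(2\le k\le\infty).
\]
Symmetrizing a coupling does not change the law of the union, so $\Gamma_n$ is the multi-letter quantity of \cite{Yu}. It is nonincreasing in $n$, and the limit asked for there is $\Lambda_2$. A single Bernoulli$(t)$ coordinate gives
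\[
\Lambda_k(t)\le\gamma_k(t):=\frac{h^*(kt)}{h(t)},\qquad\text{where }\gamma_\infty(t):=\frac{\ln2}{h(t)}.
\]
Let $t^*:=1-1/\sqrt2\approx0.29289$.

\begin{thm}\label{main}
There is an absolute constant $t_0>0$ such that, if $0<t\le t_0$ or $|t-t^*|\le t_0$, then
\[
\Lambda_k(t)=\gamma_k(t)\qquad\text{for all }2\le k\le\infty.
\]
In particular, $\lim_n\Gamma_n(t)$ equals $h(2t)/h(t)$ on the first interval and $(\ln2)/h(t)$ on the second.
\end{thm}

The constant $t_0$ produced by the proof is small, and we have not computed it. Sawin's sharp inequality for independent copies \cite[Theorem 2]{Sawin} gives $\Lambda_2(t)\ge h(2t-t^2)/h(t)$ for $t\le\frac{3-\sqrt5}2$. This meets $\gamma_2(t)$ only at $t=t^*$. Independent copies can never guarantee more than $h(1-\bar t^{\,k})/h(t)$, which is about $0.967\,\gamma_k(t)$ when $kt=1/2$ and $k$ is large.

Let $A^{\vee k}$ be the set of ORs of $k$ members of $A$, with repetition allowed, and let $A^{\vee\infty}$ be the OR-closure of $A$.

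\begin{cor}\label{cor}
Let $t$ be as in Theorem \ref{main} and $2\le k\le\infty$. Every nonempty $A\subseteq\Omega^n$ with $p_A\le t$ satisfies $|A^{\vee k}|\ge|A|^{\gamma_k(t)}$, and the exponent is best possible.
\end{cor}

The inequality is Theorem \ref{main} applied to $\Unif(A)$. For sharpness, take all vectors of weight $\lfloor tn\rfloor$; then $|A|=e^{nh(t)+o(n)}$ and $|A^{\vee k}|\le e^{nh^*(kt)}$. The two intervals cannot be joined.

\begin{prop}\label{fail}
For every $t\in[0.21,0.25]$ there is a set $A$ with $p_A\le t$ and $|A^{\vee2}|<|A|^{\gamma_2(t)}$. Hence $\Lambda_2(t)<\gamma_2(t)$ for these $t$.
\end{prop}

Our second theorem identifies the threshold of the method.

\begin{thm}\label{complete}
If $0<t<\cuc$, then $\Gamma_n(t)>1$ for every $n$, and
\[
\Lambda_\infty(t)\ge1+\tfrac12(\cuc-t)^2 .
\]
If $\cuc<t\le1/2$, then $\Lambda_\infty(t)=1$ and $\Gamma_n(t)=1$ for all large $n$. Moreover, Conjecture \ref{conj} is equivalent to each of the following statements.
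\begin{enumerate}
\item[(a)] $F_2(P)>H(P)$ for all $n$, all $t<1/2$, and all $P\in\mathcal P_n(t)$; that is, Sawin's question has a positive answer.
\item[(b)] $\Lambda_\infty(t)>1$ for all $t\in(0,1/2)$.
\item[(c)] $\Lambda_\infty(t)-1\sim\gamma_\infty(t)-1$ as $t\uparrow1/2$.
\end{enumerate}
\end{thm}

Theorem \ref{main}, Proposition \ref{fail} and Theorem \ref{complete} are proved in Sections \ref{s3}, \ref{s4} and \ref{s5}, respectively.

\section{Proof of Theorem \ref{main}}\label{s3}

Following \cite{Sawin,Yu}, we couple the copies one coordinate at a time. Dependence created at earlier coordinates causes an error at later ones, and we can absorb this error only at coordinates with enough conditional entropy. The main new step, Lemma \ref{removal}, lets us show that a shortest counterexample has no other coordinates. It uses a coupling in which one coordinate is chosen after the union of all the others has been seen.

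Write $\gamma:=\gamma_k(t)$, $T:=kt$, $L:=\ln(e/t)$ and $K:=\ln(e/T)$. We must show $\Lambda_k(t)\ge\gamma$. Since $F_k$ is nondecreasing in $k$ and $\gamma_k(t)$ is constant in $k$ once $kt\ge1/2$, three cases suffice:
\[
\text{I: } t\le t_0,\ T\le L^{-10};\qquad
\text{II: } t\le t_0,\ L^{-10}<T\le\tfrac12+t;\qquad
\text{III: } k=2,\ |t-t^*|\le t_0 .
\]
All random variables in this section take finitely many values. All implied constants are absolute, and $t_0\le10^{-4}$ is chosen last.

We use some elementary facts. Let $g(x):=-\bar x\ln\bar x$ and $\ell(x):=h^*(x)/x$. For $0<x\le0.51$,
\begin{equation}\label{ell}
\ln(e/x)-x\le\ell(x)\le\ln(e/x),\qquad1\le-x\ell'(x)\le2 .
\end{equation}
On $(0,1/2]$, the function $\omega(x):=1-xh'(x)/h(x)$ equals $1/\ln(e/x)+O(x)$. It is increasing, because $1/\omega(x)=\bar x+x\ln x/\ln\bar x$ is decreasing. Hence $\gamma_k$ is decreasing on $(0,1/2]$. Finally, $-h''(x)\ge1/x$ gives
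\begin{equation}\label{div}
h(m)+h'(m)(p-m)-h(p)\ge\frac{(p-m)^2}{2\max\{p,m\}} .
\end{equation}

\subsection{Independent and weakly dependent copies}

In this subsection $p_1,\dots,p_k$ each have the law of a random variable $p\in[0,1]$. Set
\[
s_0:=1-\prod_j\bar p_j,\qquad R_k(q):=\frac{h(1-\bar q^{\,k})}{\bar q^{\,k-1}h(q)} .
\]
For $k=2$ the next lemma is essentially in \cite{Pebody,Sawin}. The series used in its proof also appears in \cite{CS,Jiang}.

\begin{lem}\label{indep}
Suppose that the $p_j$ are independent, $\E p\le m\le1/2$, and $x:=\E h(p)/h(m)>0$. Then there is $q\in(0,xm]$ with
\[
\E h(s_0)\ge\bar m^{k-1}R_k(q)\,\E h(p).
\]
If $km\le1/2$, the right side is at least $(1-km)\gamma_k(m)\E h(p)$.
\end{lem}

\begin{proof}
Expanding $\ln y$ in powers of $\bar y$ gives
\begin{equation}\label{series}
h(y)=\bar y\Big[-\ln\bar y+\sum_{r\ge1}\frac{1-\bar y^{\,r}}{r(r+1)}\Big]
=g(y)+\bar y-\sum_{r\ge2}\frac{\bar y^{\,r}}{r(r-1)} .
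\end{equation}
Thus $h(y)/\bar y$ is increasing. Define $q\in(0,m]$ by $h(q)/\bar q=\E h(p)/\E\bar p$. This quantity is at most $xh(m)/\bar m$, and $h(y)/(y\bar y)$ decreases on $(0,1/2]$, so $q\le xm$.

Let $\tilde\E$ denote expectation with density $\bar p/\E\bar p$. Put $z(r):=\tilde\E\,\bar p^{\,r}=e^{-r\tau(r)}$, with $\tau(0):=-\tilde\E\ln\bar p$. The function $\tau$ is continuous, and it is nonincreasing by the power mean inequality. By \eqref{series}, for every $j\le k$,
\[
\E h\Big(1-\prod_{l\le j}\bar p_l\Big)=(\E\bar p)^j\Big[j\tau(0)+\sum_{r\ge1}\frac{1-z(r)^j}{r(r+1)}\Big].
\]
Compare the bracket with the corresponding bracket for the constant $q$. With $\tau_*:=-\ln\bar q$, their difference is
\[
\Sigma_j:=j(\tau(0)-\tau_*)+\sum_{r\ge1}\frac{\bar q^{\,rj}-z(r)^j}{r(r+1)} .
\]
The choice of $q$ means that $\Sigma_1=0$. Hence $\tau(r_0)=\tau_*$ for some real $r_0\ge0$. For $r\le r_0$ we have $\bar q^{\,r_0}\le z(r)\le\bar q^{\,r}$, and for $r\ge r_0$ both inequalities are reversed. In either case the mean value theorem gives
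\[
\bar q^{\,rk}-z(r)^k\ge k\bar q^{\,r_0(k-1)}\big(\bar q^{\,r}-z(r)\big).
\]
Since $\tau(0)\ge\tau_*$, we get $\Sigma_k\ge k\bar q^{\,r_0(k-1)}\Sigma_1=0$. This says that $\E h(s_0)\ge(\E\bar p)^{k-1}R_k(q)\E h(p)$.

For the last claim, $kq\bar q^{\,k-1}\le1-\bar q^{\,k}\le kq$ and the monotonicity of $\ell$ give $R_k(q)\ge\gamma_k(q)\ge\gamma_k(m)$.
\end{proof}

The maximal correlation $\rho_{\rm m}(U;V)$ is the supremum of the correlation coefficients between real functions of $U$ and real functions of $V$.

\begin{lem}\label{weak}
Let $m:=\E p\le1/k$ and $D:=h(m)-\E h(p)$. Suppose that $\rho_{\rm m}(p_j;(p_l)_{l\ne j})\le\epsilon/\sqrt k$ for all $j$, where $\epsilon\le1/3$. Then $\E h(s_0)$ differs by $O(\epsilon kD)$ from its value for independent $p_j$. Also $\Var\sum_jf(p_j)\le2k\Var f(p)$ for every real function $f$.
\end{lem}

\begin{proof}
Let $f$ take values in $[0,1]$, write $f_j:=f(p_j)$ and $\sigma^2:=\Var f(p)$, and let $\Pi_j:=f_1\cdots f_j$. Squaring the identity
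\[
\Pi_j-\E\Pi_{j-1}\,\E f_j=(\Pi_{j-1}-\E\Pi_{j-1})f_j+(\E\Pi_{j-1})(f_j-\E f_j)
\]
shows that $V_j:=\Var\Pi_j$ satisfies $V_j\le V_{j-1}+\sigma^2+2\epsilon\sigma\sqrt{V_{j-1}/k}$. By induction, $V_j\le2j\sigma^2$. The variances of partial sums obey the same recursion for any real $f$, which proves the last claim. By telescoping,
\begin{equation}\label{tele}
|\E\Pi_j-(\E f(p))^j|\le\sqrt2\,\epsilon k\sigma^2 .
\end{equation}
These bounds hold for every ordering of the indices.

By \eqref{series}, $D=g(m)-\E g(p)+\sum_{r\ge2}\frac{\E\bar p^{\,r}-\bar m^r}{r(r-1)}$. The first difference and all terms of the sum are nonnegative. Since $\Var\bar p^{\,r}\le\E\bar p^{\,2r}-\bar m^{2r}$, we obtain $\Var p\le2D$ and $\sum_{r\ge2}\frac{\Var\bar p^{\,r}}{r(r-1)}\le6D$. So \eqref{tele} handles all powers of $\bar s_0$ in the expansion \eqref{series} of $h(s_0)$.

The remaining term is $g(s_0)=\sum_jg(p_j)\prod_{l\ne j}\bar p_l$. Concavity and $m\le1/2$ give $|g(p)-g(m)|\le|p-m|$, so $\Var g(p)\le\Var p$. Also $\E g(p)\le m\le1/k$. The error in each summand is therefore at most $\sqrt2\,\epsilon\Var p+\sqrt2\,\epsilon km\Var p=O(\epsilon D)$.
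\end{proof}

\subsection{Removing a coordinate}

We prove a conditional form of the theorem. A \emph{source} of length $n$ is a pair $(W,X)$ with $X\in\Omega^n$ and $\PP(X_i=1)\le t$ for all $i$. This constraint is not imposed conditionally on $W$. A \emph{coupling} of the source consists of independent copies $\bW=(W_1,\dots,W_k)$ of $W$ and vectors $X^{(1)},\dots,X^{(k)}$ such that, given $\bW$, each $X^{(j)}$ has law $P_{X|W}(\cdot|W_j)$. The source is \emph{good} if for some coupling $Z:=\bigvee_jX^{(j)}$ satisfies
\[
H(Z|\bW)\ge\gamma H(X|W).
\]
It suffices to show that every source is good. Sources of length $0$ are good. For the rest of the section, suppose that $(W,X)$ is a source of minimum length that is not good.

Fix a coordinate $i$, and let $Y$ be $X$ with that coordinate deleted. Put
\[
\pi:=\PP(X_i=1|W,Y),\qquad e_i:=\E h(\pi)=H(X_i|W,Y).
\]
For $\theta\in(0,1]$, let $U$ be a bit with $\PP(U=1|W,Y)=\varepsilon:=\theta\min\{\pi,\bar\pi\}$. Let $u_1,\dots,u_k$ be independent copies of $\PP(U=1|W)\in[0,1/2]$, and put
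\[
u:=\E u_1,\qquad v:=1-\prod_j\bar u_j,\qquad v_l:=1-\prod_{j\ne l}\bar u_j .
\]

\begin{lem}\label{removal}
For $\beta\in(0,1)$, let
\[
G_\beta:=\E\big[h(v)+\bar v\ln(1-\beta v)+v\ln(1+\beta v)\big]-T\,\E\Big[v_k\ln\Big(1+\frac1{\beta v_k}\Big)\Big],
\]
where the last integrand is $0$ at $v_k=0$. Then $G_\beta<\gamma\big(\E h(u_1)+e_i-\E h(\varepsilon)\big)$.
\end{lem}

\begin{proof}
The source $((W,U),Y)$ is shorter, hence good. Take a coupling $((W_j,U_j),Y_j)_{j\le k}$ that shows this, and identify $u_j$ with $\PP(U_j=1|W_j)$. Let $Z':=\bigvee_jY_j$ and $S:=(\bW,Z')$. Then
\[
H(Z'|\bW,\bU)\ge\gamma H(Y|W,U)=\gamma\big(H(X|W)-e_i-\E h(u_1)+\E h(\varepsilon)\big).
\]
Write $\pi_j,\varepsilon_j$ for the values of $\pi,\varepsilon$ at $(W_j,Y_j)$. An \emph{extension} is a conditional law of bits $X_i^{(1)},\dots,X_i^{(k)}$, given all the variables above, such that $\PP(X_i^{(j)}=1|\bW,Y_j)=\pi_j$. Each extension yields a coupling of $(W,X)$, and
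\[
H(Z|\bW)=H(Z'|\bW,\bU)+I(Z';\bU|\bW)+H(Z_i|S).
\]
As $(W,X)$ is not good, it suffices to find an extension for which the last two terms sum to at least $G_\beta$.

The extensions form a compact convex set. Moreover $H(Z_i|S)=\inf_Q\E[-\ln Q(Z_i|S)]$ over strictly positive conditional distributions $Q$, and this expectation is linear in the extension and convex in $Q$. By the minimax theorem, we may fix $Q$ first and let the extension depend on it.

Choose a bit $\xi=\xi(S)$ with $Q(\xi|S)\le1/2$, and let $\alpha_j:=\PP(U_j=\xi=1|\bW,Y_j)\in[0,\varepsilon_j]$. If $U_j=1$, set $X_i^{(j)}:=\xi$. If $U_j=0$, use fresh randomness to set $X_i^{(j)}=1$ with probability $(\pi_j-\alpha_j)/(1-\varepsilon_j)\in[0,1]$. This is an extension.

Let $V:=\max_jU_j$. Let $\mathcal E$ be the event that $V=1$ and $X_i^{(l)}=0$ for every $l$ with $U_l=0$. On $\mathcal E$ we have $Z_i=\xi$. Given $\bW$, the pair $(U_l,Y_l)$ is independent of $(U_j)_{j\ne l}$. So, with $m_l:=\PP(X_i^{(l)}=1|W_l)$, the union bound gives
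\begin{equation}\label{mask}
\PP(V=1,\mathcal E^c|\bW)\le\sum_lm_lv_l .
\end{equation}

Put $\zeta:=\PP(\mathcal E|S)$ and $w:=\PP(V=1|S)\ge\zeta$. Since $Q(\xi|S)\le1/2$ and $\PP(Z_i=\xi|S)\ge\zeta$, Gibbs' inequality gives $\E[-\ln Q(Z_i|S)\mid S]\ge h^*(\zeta)$. Also $I(Z';\bU|\bW)\ge I(Z';V|\bW)=\E h(v)-\E h(w)$. Hence
\begin{equation}\label{gain}
I(Z';\bU|\bW)+\E[-\ln Q(Z_i|S)]\ge\E h(v)+\E[h^*(\zeta)-h(w)] .
\end{equation}

For $0\le\zeta\le w\le1$ and $0<x<1$ we claim that
\begin{equation}\label{point}
h^*(\zeta)-h(w)\ge\bar w\ln(1-x)+w\ln(1+x)-(w-\zeta)\ln(1+1/x).
\end{equation}
By concavity in $\zeta$, only the endpoints need checking. At $\zeta=0$ this is Gibbs' inequality. At $\zeta=w\le1/2$ the left side is $0$ and the right side is at most $x(w-\bar w)\le0$. At $\zeta=w\ge1/2$ it is Gibbs' inequality with parameter $(1+x)/2$.

Apply \eqref{point} with $x=\beta v$; the event $v=0$ contributes nothing. Average given $\bW$, and use $\E[w|\bW]=v$, inequality \eqref{mask} and $v\ge v_l$. Since $m_l$ is independent of $v_l$ and $\E m_l\le t$, the right side of \eqref{gain} is at least $G_\beta$.
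\end{proof}

\begin{lem}\label{nondeg}
There is an absolute $\eta>0$ such that, for small enough $t_0$ and every $i$, we have $\PP(X_i=1)\ge\eta t$ and $e_i\ge\eta t$. In Case II we also have $e_i\ge\eta tL/(28K^2)$.
\end{lem}

\begin{proof}
For $\theta=1$, Lemma \ref{removal} reads $G_\beta<\gamma\E h(u_1)$. We show that this is impossible when $u\le\eta t$. The first assertion then follows, since both $\pi$ and $h(\pi)$ are at least $\min\{\pi,\bar\pi\}$.

\emph{Cases I and II.} Let $\theta$ be arbitrary and suppose $u\le\eta t$, where $\eta\le1/10$. The standard bound $h(v)\ge(4\ln2)v\bar v$ and the inequality $v\bar v\ge\sum_ju_j\bar u_j\prod_{l\ne j}\bar u_l^2$ give
\[
\E h(v)\ge(2\ln2)\,ku(1-2ku)\ge ku\ge\E v .
\]
Take $\beta=T$. The function $y\ln(1+1/(Ty))$ is increasing, and $\ln(1-Tv)\ge T\ln\bar v$. Therefore
\[
G_T\ge(1-T)\E h(v)-T\ln(1/T)\,\E v\ge\lambda\E h(v),\qquad\lambda:=1-TK\ge1/7 .
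\]
Let $N:=\ln(1/\eta)$. Lemma \ref{indep} gives $\E h(v)\ge\lambda\gamma_k(\eta t)\E h(u_1)$. By \eqref{ell}, $\gamma_k(\eta t)\ge\lambda k\frac{K+N}{L+N}$ and $\gamma\le\frac{kK}{\lambda L}$. Since $L-K=\ln k$,
\begin{equation}\label{factor}
\lambda\E h(v)\ge\lambda^4\Big(1+\frac{N\ln k}{K(L+N)}\Big)\gamma\E h(u_1).
\end{equation}
There is an absolute $C_0$ with $\lambda^{-4}\le1+C_0TK$. Fix $N\ge4+12C_0$, and then take $t_0$ small.

In Case I, $TK\le L^{-9}$ while the fraction in \eqref{factor} is at least $L^{-2}$. So the factor multiplying $\gamma\E h(u_1)$ is at least $1$. In Case II, $K\le1+10\ln L$, so the fraction is at least $N/(4K)$. Since $TK^2<3/2$, we have $(1+C_0TK)(1+1/K)\le1+(1+3C_0)/K$, and the factor is at least $1+1/K$. For $\theta=1$, both cases contradict Lemma \ref{removal}.

Thus $\E\min\{\pi,\bar\pi\}>\eta t$, and we may choose $\theta$ so that $u=\eta t$. In Case II, Lemma \ref{removal} now gives
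\[
\gamma e_i>\lambda\E h(v)-\gamma\E h(u_1)\ge\frac{\lambda\E h(v)}{K+1}\ge\frac{\eta T}{14K}.
\]
As $\gamma\le2kK/L$, the second assertion follows.

\emph{Case III.} Here $v_2=u_1$, $t\le0.293$, and $\gamma_2(t^*)=1.1462\ldots$, so $\gamma\le1.148$ for small $t_0$. Take $\theta=1$ and $\beta=0.4$, and let $u\to0$. Lemma \ref{indep} gives $\E h(v)\ge(2-o(1))\E h(u_1)$. The smooth function $\chi(y):=\bar y\ln(1-0.4y)+y\ln(1+0.4y)$ vanishes at $0$, so $\chi(v)=\chi(u_1)+\chi(u_2)+O(u_1u_2)$. Since $\E h(u_1)\ge u$, we get $G_{0.4}\ge2\E J(u_1)-o(1)\E h(u_1)$, where
\[
J(y):=h(y)+\bar y\ln(1-0.4y)+0.707\,y\ln(1+0.4y)+0.293\,y\ln(0.4y).
\]
On $(0,1/2]$, three chord bounds and one tangent bound give
\begin{gather*}
g(y)/y\ge1-0.614y,\qquad-\ln(1-0.4y)/y\le0.4+0.093y,\\
\ln(1+0.4y)\ge0.364y,\qquad\ln(1/y)\ge1+\ln3-3y .
\end{gather*}
Substituting them yields $(J(y)-0.575h(y))/y\ge0.033-0.093y\bar y>0$. Hence $G_{0.4}\ge(1.15-o(1))\E h(u_1)$. This contradicts Lemma \ref{removal} when $u$ is below an absolute constant.
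\end{proof}

\subsection{The sequential coupling}

We now show that $(W,X)$ is good after all. Draw $W_1,\dots,W_k$ independently. At step $i$, let $p_j$ be the value of $p:=\PP(X_i=1|W,X_1,\dots,X_{i-1})$ on the history of copy $j$, and draw the $k$ new bits from a coupling of the laws Bernoulli$(p_j)$. Let $s$ be the conditional probability that their OR is $1$. This defines a coupling of the source. By the chain rule and the fact that conditioning reduces entropy, it suffices to prove at each step that
\begin{equation}\label{goal}
\E h(s)\ge\gamma\E h(p).
\end{equation}
We know that $m:=\E p\in[\eta t,t]$ and $\E h(p)\ge e_i$.

In Cases I and III we use the tensorization of maximal correlation \cite[Lemma 1]{Yu}; see also \cite{BG}. In our setting it says the following. Suppose that at every step the joint law of the bits with index $l\ne j$ depends only on the histories of those copies, and that their conditional maximal correlation with bit $j$ is at most $\rho$. Then the history of copy $j$ and the joint history of the other copies have maximal correlation at most $\rho$. In particular $\rho_{\rm m}(p_j;(p_l)_{l\ne j})\le\rho$.

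\paragraph{Case I.}
Put $M:=km$, $D:=h(m)-\E h(p)$, $f_j:=\min\{p_j,2m\}$, and
\[
\alpha:=\sum_jf_j\le2M,\qquad r:=\sum_j(p_j-f_j).
\]
Take mutually exclusive events of probabilities $f_j$. Bit $j$ is the OR of the indicator of the $j$th event and an independent Bernoulli$((p_j-f_j)/\bar f_j)$ variable. The $j$th indicator depends on the others only through their sum. Its maximal correlation with them is therefore at most $\sqrt{2t\cdot2T}/(1-2T)\le3T/\sqrt k$. The independent variables do not increase this, so Lemma \ref{weak} applies with $\epsilon=3T$.

We first estimate $\E h(s_0)$. For $y\le m$ we have $ky\ln^2(e/y)\le L^{-8}$, and so
\[
y(\ln R_k)'(y)=\frac1{\ln(e/y)}-\frac1{\ln(e/(ky))}+O(ky)\le-\frac1{2\ln^2(e/y)} .
\]
Since $y\ln^2(e/y)\le4mL^2$, this gives $(\ln R_k)'\le-1/(8mL^2)$ on $(0,m]$. Let $x:=\E h(p)/h(m)\ge\eta/L$ and $\gamma^0:=h(1-\bar m^k)/h(m)\ge k/(4L)$. Note that $(1-x)\E h(p)=xD$. Lemmas \ref{indep} and \ref{weak} give
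\begin{equation}\label{I1}
\E h(s_0)\ge\gamma^0\E h(p)+\frac{\eta kD}{32L^4}-O(TkD).
\end{equation}

Next we estimate $\Delta:=h(s)-h(s_0)$. Let $\phi(y):=h(y)-h(1-(1-y/k)^k)$. On $[M/2,2M]$, differentiation gives $\phi=O(M^2L)$, $\phi'=O(ML)$ and $\phi''=O(L)$. We claim that
\begin{equation}\label{I2}
\Delta\ge\phi(M)+\phi'(M)(\alpha-M)-O(L\Xi),\qquad\Xi:=(\alpha-M)^2+\sum_j(f_j-m)^2+Mr .
\end{equation}
Write $\bar s=\Theta\bar\alpha$ and $\bar s_0=\Theta\bar\alpha_0$, where $\Theta:=\prod_j\bar p_j/\bar f_j\in[1-2r,1]$ and $\bar\alpha_0:=\prod_j\bar f_j$. Then $0\le\alpha-\alpha_0\le2M^2$. By concavity $h(s)\ge(\bar\alpha/\bar\alpha_0)h(s_0)$, so $\Delta\ge-O(M^2)$. This proves \eqref{I2} if $\alpha<M/2$ or $r>M$, since then $\Xi\ge M^2/4$.

Otherwise, the derivative of $h(\Theta\bar\alpha)-h(\Theta\bar\alpha_0)$ in $\Theta$ is $O(M)$ on $[1-2r,1]$, so replacing $\Theta$ by $1$ changes $\Delta$ by $O(Mr)$. Taylor's formula gives $\ln\bar\alpha_0=k\ln(1-\alpha/k)+O(\sum_j(f_j-m)^2)$. Hence $h(\alpha)-h(\alpha_0)=\phi(\alpha)+O(L\sum_j(f_j-m)^2)$. Expanding $\phi$ at $M$ proves \eqref{I2}.

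By \eqref{div}, $\E(f_j-m)^2\le4mD$ and $\E r\le4kD$. Also $\E(M-\alpha)=\E r\le M$, and $\Var\alpha\le8MD$ by Lemma \ref{weak}. Thus $\E\Xi=O(MkD)$ and
\[
\E\Delta\ge\phi(M)-O(TLkD).
\]
Add this to \eqref{I1}. Since $T\le L^{-10}$, the positive multiple of $D$ absorbs both errors. Finally,
\[
\phi(M)=(\gamma_k(m)-\gamma^0)h(m)\ge(\gamma_k(m)-\gamma^0)\E h(p).
\]
So $\E h(s)\ge\gamma_k(m)\E h(p)$, which implies \eqref{goal}.

\paragraph{Case II.}
Put $\delta:=L^{-25}$, $a_j:=p_j1\{p_j\le\delta\}$ and $b_j:=p_j-a_j$. Let
\[
\mu:=\E a_1,\quad\nu:=\E b_1,\quad S:=\sum_ja_j,\quad S':=\sum_jb_j,\quad\sigma:=k\mu .
\]
By \eqref{div},
\begin{equation}\label{II1}
\E h(p)\le h(\mu)-\frac{\Var a_1}{2\delta}+\nu\ln(e/\delta).
\end{equation}
Since $K=O(\ln L)$, this and Lemma \ref{nondeg} force $\mu\ge tL^{-1/5}$. So $L^{-11}\le TL^{-1/5}\le\sigma\le T\le0.51$.

Draw each bit with $p_j>\delta$ independently of all the others. Make the remaining bits mutually exclusive if $S\le1/2$, and independent if $S>0.6$. If $1/2<S\le0.6$, mix these two couplings so that the OR of these bits has probability $1/2$. This is possible because $1-e^{-0.6/(1-\delta)}<1/2$. By concavity,
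\[
h(s)\ge(1-S')\psi(S),\qquad\psi(y):=h^*(y)1\{y\le0.6\}.
\]

Under each of these couplings, a linear combination of the bits with coefficients $c_j$ has variance at most $2\sum_jc_j^2p_j\bar p_j$. Apply this to the increments of the Doob martingales of $S$ and $S'$ along the earlier steps, and recall that the $W_j$ are independent. We obtain $\Var S\le2k\Var a_1$ and $\Var S'\le2k\nu$. In particular $\E S'^2\le3k\nu$.

For all $y\ge0$ we have $|\psi(y)-h^*(\sigma)|=O(|y-\sigma|/\sigma)$ and
\[
\psi(y)\ge h^*(\sigma)+(h^*)'(\sigma)(y-\sigma)-O((y-\sigma)^2/\sigma).
\]
For $y\le0.6$ these follow from concavity and $(h^*)''(y)\ge-2/y$. For $y>0.6$ they follow from $y-\sigma\ge0.09$. By the Cauchy--Schwarz inequality,
\[
\E[S'\psi(S)]\le k\nu h^*(\sigma)+k\nu/L+O(L\sigma^{-2}\Var S).
\]
Therefore
\[
\E h(s)\ge(1-k\nu)h^*(\sigma)-k\nu/L-O(kL^{23}\Var a_1).
\]
We have $k/L\le\gamma\le2kK/L$, so $\gamma$ times the variance term in \eqref{II1} absorbs the last error. Using $k\nu\le T-\sigma$, we get
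\begin{equation}\label{II2}
\E h(s)-\gamma\E h(p)\ge\sigma\Big[(1-T+\sigma)\ell(\sigma)-\frac{\ell(T)\ell(\mu)}{\ell(t)}\Big]-O\Big(\frac{\ln^2L}L\Big)(T-\sigma).
\end{equation}

Let $w:=\ln(T/\sigma)\ge0$. By \eqref{ell}, $\ell(\sigma)\ge\ell(T)+w$ and $\ell(\mu)\le\ell(t)+2w$. So the bracket is at least
\[
w-(1-e^{-w})(0.7+0.51w)-O(wK/L)\ge w/10 .
\]
Here the product is at most $0.86w$: use $1-e^{-w}\le w/(1+w/2)$ for $w\le2$, and $1-e^{-w}\le1$ for $w\ge2$. Since $\sigma w\ge(\sigma/T)(T-\sigma)\ge L^{-1/5}(T-\sigma)$, the right side of \eqref{II2} is nonnegative. This proves \eqref{goal}.

\paragraph{Case III.}
Define $\kappa=O(t_0)$ by $\bar t^{\,2}(1+\kappa t^2)=1/2$. Give the two bits covariance $\kappa p_1\bar p_1p_2\bar p_2$, so that $\bar s=\bar s_0(1+\kappa p_1p_2)$. For $\kappa\ge0$ this is the coupling of \cite[Example 5]{Liu}. Its maximal correlation is at most $|\kappa|/4$.

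Put $D':=h(t)-\E h(p)$ and $x:=\E h(p)/h(t)\ge\eta t$. By \eqref{div}, both $\E(p-t)^2$ and $t-m$ are $O(D')$. Since $|s-s_0|\le|\kappa|s_0\bar s_0$, the difference $\Delta:=h(s)-h(s_0)$ is $O(|\kappa|)$ on $[0,1]^2$. In a fixed neighborhood of $(t^*,t^*)$, its first and second derivatives in $(p_1,p_2)$ are also $O(|\kappa|)$. So $\Delta$ differs from its linearization at $(t,t)$ by $O(|\kappa|)\sum_j(p_j-t)^2$ on the whole square, and
\[
\E\Delta\ge\ln2-h(\bar t^{\,2})-O(|\kappa|D').
\]

Sawin \cite[Lemma 8]{Sawin} proved that $R_2$ is decreasing on $(0,\frac{3-\sqrt5}2)$. Moreover,
\[
(\ln R_2)'(t^*)=\sqrt2-h'(t^*)/h(t^*)=-0.043\ldots<0 .
\]
Hence, for small $t_0$, there is an absolute $c_1>0$ with $\bar tR_2(q)\ge\bar tR_2(t)+c_1(1-q/t)$ for all $q\in(0,t]$. Lemma \ref{indep}, with $t$ as the bound on the mean, and Lemma \ref{weak} give
\[
\E h(s_0)\ge xh(\bar t^{\,2})+c_1xD'-O(|\kappa|D').
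\]
For small $t_0$ the term $c_1xD'$ absorbs both errors. So $\E h(s)\ge\ln2-(1-x)h(\bar t^{\,2})\ge x\ln2$, which is \eqref{goal}.

In all three cases $(W,X)$ is good. This contradiction proves Theorem \ref{main}.\qed

\section{Proof of Proposition \ref{fail}}\label{s4}

Let $\gamma:=\gamma_2(t)$ and $\psi(p):=2h(p+t)-\gamma h(p)$. For $t\in[0.21,0.25]$,
\[
\gamma\le\gamma_2(0.21)<1.33<\frac{\bar t}{1-2t},\qquad\text{so}\qquad\psi''(t)=\frac\gamma{t\bar t}-\frac1{t(1-2t)}<0 .
\]
Fix $a\in(0,t)$ with $\psi(a)<\psi(t)+\psi'(t)(a-t)$. For an integer $M\ge2$, put $b:=t+\frac{t-a}{M-1}$ and
\[
E_1:=h(a)+(M-1)h(b),\qquad E_2:=2h^*(a+b)+(M-2)h^*(2b).
\]
As $M\to\infty$, $E_2-\gamma E_1$ tends to $\psi(a)-\psi(t)-\psi'(t)(a-t)<0$. Fix $M$ with $E_2<\gamma E_1$.

Split $MN$ coordinates into $M$ blocks of length $N$. Let $A_w$ consist of the vectors with weight $\lfloor aN\rfloor$ in block $w$ and weight $\lfloor bN\rfloor$ in every other block, and let $A:=\bigcup_wA_w$. By symmetry $p_A\le t$. Also $\ln|A|=NE_1+o(N)$.

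At most $e^{Nh^*(y)}$ vectors in $\Omega^N$ have weight at most $yN$. So for $w\ne w'$ there are at most $e^{NE_2}$ ORs of a member of $A_w$ with a member of $A_{w'}$. The same bound holds for $w=w'$, because $h^*(2a)+h^*(2b)\le2h^*(a+b)$. Hence $|A^{\vee2}|\le M^2e^{NE_2}<|A|^\gamma$ for large $N$. Since $F_2(\Unif(A))\le\ln|A^{\vee2}|$, we get $\Lambda_2(t)<\gamma$.\qed

\section{Proof of Theorem \ref{complete}}\label{s5}

Write $c:=\cuc$. We first assemble many OR-closed sets into a single one. Mixing in the all-ones vector to suppress the entropy of unions is an idea from \cite[Example 5]{Sawin}.

\begin{lem}\label{glue}
Let $B\subseteq\Omega^n$ be OR-closed. Suppose that $R$ takes finitely many values and that, given $R$, the vector $X$ is uniform on an OR-closed subset of $B$. If $\PP(X_i=1)\le t<1$ for all $i$, then $H(X|R)\le(\bar c/\bar t\,)\ln|B|$.
\end{lem}

\begin{proof}
By continuity in $t$ and in the law of $R$, we may assume that $R$ is uniform on $[M]$, with corresponding sets $B_1,\dots,B_M$. Assume $H(X|R)>0$, and choose a rational $\beta\in(0,1)$ with $\beta\ln|B|<H(X|R)$. After repeating the list, we may assume that $M':=M/\beta$ is an integer. Set $B_w:=\{1^n\}$ for $M<w\le M'$.

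Take $N$ blocks of $n$ coordinates. Label them by permutations $\sigma$ of $[M']$, using each permutation equally often. For $w\in[M']$, let $A_w$ be the product over all blocks of the sets $B_{\sigma(w)}$. Each $A_w$ is OR-closed and has size $e^{N\beta H(X|R)}$. Let $A$ be the OR-closure of $\bigcup_wA_w$.

For $I\subseteq[M']$ with $|I|\ge2$, let $C_I$ consist of the vectors that equal $1^n$ on every block with $\sigma(I)\not\subseteq[M]$ and lie in $B$ on every other block. Then $|C_I|\le|B|^{N\beta^2}=o(|A_w|)$ as $N\to\infty$. Every member of $A$ that does not lie in exactly one $A_w$ belongs to some $C_I$. So $\Unif(A)$ is within $o(1)$, in total variation, of the average of the laws $\Unif(A_w)$.

Under this average, each coordinate is $0$ with probability at least $\beta\bar t$. The definition of $c$ therefore gives $\bar c\ge\beta\bar t$. Let $\beta$ increase to $H(X|R)/\ln|B|$.
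\end{proof}

For $0<t<c$, put
\[
\kappa(t):=\max_{t\le s\le c}\bar s\ln(1/\bar s)\le\frac1e,\qquad
y_0(t):=\frac{(c-t)^2}{2\bar t\,(\kappa(t)+c-t)}\ge\frac{(c-t)^2}2 .
\]

\begin{lem}\label{deficit}
If $B$ is OR-closed and contains $0^n$, $0<t<c$, and $P\in\mathcal P_n(t)$ is supported on $B$, then $H(P)\le(1-y_0(t))\ln|B|$.
\end{lem}

\begin{proof}
For $s\in(0,1)$, let $\Phi(s)$ be the largest entropy of a law on $B$ with all marginals at most $s$. This function is concave and nondecreasing. Since $0^n\in B$, the constraints are strictly feasible. So the maximizer $X$ has law proportional to $\exp(-\sum_i\lambda_ix_i)$ on $B$, where $\lambda_i\ge0$, and $\lambda_i=0$ unless $\PP(X_i=1)=s$. Moreover $\sum_i\lambda_i=\Phi'(s)$ wherever the derivative exists.

Given $X$, let $N_i$ be independent Poisson variables with means $\lambda_i(1-X_i)$, and let $R:=\{i:N_i>0\}$. By Bayes' rule, given $R$ the vector $X$ is uniform on the OR-closed set $\{x\in B:x_i=0\text{ for all }i\in R\}$. Comparing with independent Poisson variables of means $\lambda_i\bar s$ gives
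\[
I(X;R)\le\sum_i\E\,D\big(\mathrm{Poi}(\lambda_i(1-X_i))\,\|\,\mathrm{Poi}(\lambda_i\bar s)\big)=\bar s\ln(1/\bar s)\sum_i\lambda_i ,
\]
where $D(\cdot\|\cdot)$ is relative entropy. By Lemma \ref{glue}, $\Phi(s)\le(\bar c/\bar s)\ln|B|+\kappa(t)\Phi'(s)$ for almost every $s\in[t,c]$. For the nonnegative, nonincreasing function $y:=1-\Phi/\ln|B|$, this implies
\[
-\kappa(t)y'(s)\ge\frac{c-s}{\bar t}-y(t).
\]
Integrating over $[t,c]$ gives $y(t)\ge y_0(t)$.
\end{proof}

We now prove the theorem. Let $t<c$, and let $P\in\mathcal P_n(t)$ have rational probabilities. For suitable large $N$, let $A\subseteq(\Omega^n)^N$ be the set of sequences with empirical distribution $P$. Then $p_A\le t$ and $\ln|A|=NH(P)+o(N)$. The joint empirical distribution of any $k$ members of $A$ is a coupling of $k$ copies of $P$. So the empirical distribution of their OR has entropy at most $F_\infty(P)$, and counting types gives
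\[
|A^{\vee\infty}\cup\{0\}|\le(N+1)^{2^n}e^{NF_\infty(P)} .
\]
Lemma \ref{deficit} yields $H(P)\le(1-y_0(t))F_\infty(P)$.

Concavity of entropy shows that
\begin{equation}\label{lsc}
F_k(P)\ge(1-\epsilon)F_k(P')\quad\text{whenever }P\ge(1-\epsilon)P'\text{ pointwise.}
\end{equation}
Approximate a general $P$ by rational laws $P'$ with the same support. By \eqref{lsc} and the continuity of $y_0$, the bound extends to $P$. Hence
\begin{equation}\label{many}
\Lambda_\infty(t)\ge1+y_0(t)\ge1+\tfrac12(c-t)^2 .
\end{equation}

Next suppose that $F_2(P)=H(P)$ for some $P\in\mathcal P_n(t)$, so that the diagonal coupling is optimal. For distinct $x,x'$ in the support, move a small mass from $(x,x)$ and $(x',x')$ to $(x,x')$ and $(x',x)$. The entropy of the OR cannot increase, which forces
\[
P(x\vee x')^2\ge P(x)P(x').
\]
Thus the support is OR-closed, and $P$ is nondecreasing on it. (Such monotone weights were considered in Polymath11 \cite{Poly}.) The OR $Z$ of any number of coupled copies then satisfies
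\[
H(Z)\le\E[-\ln P(Z)]\le\E[-\ln P(X^{(1)})]=H(P),
\]
contradicting \eqref{many}. So $F_2(P)>H(P)$ on $\mathcal P_n(t)$.

For fixed $n$, laws whose marginals are all at most $t_0$ have ratio at least $\gamma_2(t_0)>1$, by Theorem \ref{main}. The laws in $\mathcal P_n(t)$ with some marginal at least $t_0$ form a compact set, on which $F_2/H$ is lower semicontinuous by \eqref{lsc}. Therefore $\Gamma_n(t)>1$.

If $c<t\le1/2$, there is an OR-closed set $A$ with $|A|\ge2$ and $p_A\le t$. Its uniform law has $F_\infty=H$. This proves the assertion for $t>c$, and it shows that (a), (b) and (c) all fail if $c<1/2$. If $c=1/2$, we have proved (a) and (b). In that case both $y_0(t)$ and $\gamma_\infty(t)-1$ are asymptotic to $2(1/2-t)^2/\ln2$ as $t\uparrow1/2$. So (c) follows from \eqref{many} and $\Lambda_\infty\le\gamma_\infty$.\qed

\section{Discussion}

Chase and Lovett \cite{CL} showed that $\frac{3-\sqrt5}2$ is optimal for families in which almost all pairs have their union in the family. Theorem \ref{complete} shows that no such gap arises when all couplings are allowed. The two-copy inequality in each fixed dimension and the dimension-free inequality for arbitrarily many copies both have threshold exactly $\cuc$. We do not know whether two copies give a dimension-free gain up to this threshold, that is, whether $\Lambda_2(t)>1$ for every $t<\cuc$.

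The value of $\Lambda_2(t)$ for $t<1/2$ remains open outside the intervals of Theorem \ref{main}. By Proposition \ref{fail}, any general formula must account for mixtures of product distributions. It is natural to ask whether such mixtures always suffice to approach the infimum. One may also ask whether $\Lambda_2(t)=(\ln2)/h(t)$ on all of $[t^*,1/2]$. A positive answer to the latter question would imply Conjecture \ref{conj}.

\end{document}
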